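# A Short Proof of a Corrected Oracle Theorem for Semiparametric Time Series Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kato and Shiohama stated an oracle property for penalized least squares in a partially linear model prewhitened by a long fitted autoregression. We give a short, self-contained proof in which the fitted filter need only be consistent in one weighted norm. The dimensions are fixed, the errors form an invertible Gaussian linear process independent of the covariates, and the smoothing parameter is $o(n^{-1/2})$. The theorem is false as printed. We correct its centering and add local uniformity conditions on the penalty. For the block-diagonal limiting covariance, we also require asymptotic orthogonality of covariates and trend. Examples show that none of these three changes can simply be omitted.

## 1. Introduction

Partially linear models describe a time series by a flexible trend and a linear effect of covariates. When the errors are serially correlated, it is natural to whiten the data by a fitted autoregression and then select variables by a penalty. Kato and Shiohama [1] proposed such a procedure. Their main result, Theorem 2.3, is its oracle property: zero coefficients are estimated as zero, and the remaining estimates are asymptotically normal.

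For independent observations the oracle property is due to Fan and Li [2]. Fan and Peng [3] allowed the dimension to grow, and Lv and Fan [4] gave conditions under which a minimizer on a submodel is a local minimizer in the full model. Li et al. [5] treated partially linear models with autoregressive errors.

The main difficulty here is that the weights are estimated. Amemiya [6] studied this problem for ARMA errors, and Nguyen [7] reviews later work. Berk [8] and Ing et al. [9] analyzed autoregressions of increasing order by comparing them with the best finite-order predictors. The proof in [1] uses convergence rates from An et al. [10] and Xiao et al. [11], an extended Baxter inequality from Bühlmann [12], and separate expansions for the two blocks of parameters.

Our proof needs none of these results and no finite-order predictors. It has three steps.

1. The fitted filter has no larger a residual sum of squares than the truncated true filter. This gives consistency in the norm $(\sum(1+j)^2c_j^2)^{1/2}$.
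2. In that norm, the score and the Hessian come from a bilinear form that is bounded in probability. The fitted filter can therefore be replaced by the true one, for which the leading term of the score is exactly Gaussian given the covariates.
3. One first-order equation gives both sparsity and normality.

The weighted Cauchy–Schwarz inequality in the second step is the device used by Andrews [13] for empirical processes and by Bardet et al. [14] for integrated periodograms. Our treatment of the penalty follows the ideas of [2, 4]. The simplification comes from combining the first two steps.

No proof can establish the literal statement in [1], because it is false. We prove a corrected statement and identify each change. For the hard thresholding penalty of [1], with centered independent covariates as in its simulations, we recover the printed conclusion.

Section 2 gives the estimators and theorems, Section 3 the counterexamples, and Section 4 some concluding remarks. All proofs are in the appendix.

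## 2. Estimation Procedures

We write $|\cdot|$ for the Euclidean or $\ell^2$ norm and $\|\cdot\|$ for the operator norm. Estimators need only be defined on events whose probability tends to 1.

### 2.1. The Model and Penalized Estimation

As in [1], the trend is a combination of basis functions $\phi_1,\dots,\phi_m$, so that

$$y=X\beta_0+Bw_0+\varepsilon=A\theta_0+\varepsilon. \tag{2.1}$$

Here $X$ is $n\times d$ with rows $x_i'$, $B=(\phi_k(i/n))$ is $n\times m$, $A=(X,B)$, and $\theta_0=(\beta_0',w_0')'$. The dimension $q=d+m$ and the vector $\theta_0$ are fixed. We make the following assumptions.

**(A.1)** $\varepsilon_i=\sum_{j\ge0}b_je_{i-j}$, where $b_0=1$ and the $e_i$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$.

**(A.2)** $\sum j|b_j|<\infty$, and $b(z)=\sum b_jz^j$ has no zero in $|z|\le1$.

**(B.1)** $X$ is independent of $\{e_i\}$, $\sup_{n,i}E|x_i|^2<\infty$, and the $\phi_k$ are bounded.

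**(C.1)** The autoregressive order is $\tau=\lceil C_0\log n\rceil$ for some $C_0>0$. The smoothing parameter $\xi\ge0$ satisfies $\sqrt n\,\xi\to0$.

Let $K$ be a fixed positive semidefinite matrix, and put $S=B(B'B+n\xi K)^{-1}B'$ and $\tilde X=(I-S)X$. The preliminary estimator $\tilde\theta$ is given by

$$\tilde\beta=(\tilde X'\tilde X)^{-1}\tilde X'(I-S)y,\qquad \tilde w=(B'B+n\xi K)^{-1}B'(y-X\tilde\beta),$$

and its residual vector is $\hat\varepsilon=y-A\tilde\theta$.

For $c=(1,c_1,\dots,c_\tau)$, $s>0$ and a positive definite $\tau\times\tau$ matrix $\Omega$, define the symmetric matrix $W=W(c,s,\Omega)$ by

$$u'Wu=u_{[\tau]}'\Omega^{-1}u_{[\tau]}+s^{-2}\sum_{i>\tau}\Big(\sum_{j=0}^\tau c_ju_{i-j}\Big)^2,\qquad u_{[\tau]}=(u_1,\dots,u_\tau)'. \tag{2.2}$$

Write $a(z)=1/b(z)=\sum a_jz^j$ and $a^\tau=(a_0,\dots,a_\tau)$, and let $\Gamma$ be the covariance matrix of $\varepsilon_{[\tau]}$. The weight matrix $\sigma^{-2}T_\tau'T_\tau$ of [1] is then $V^{-1}=W(a^\tau,\sigma,\Gamma)$.

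Its estimate is $\hat V^{-1}=W(\hat a,\hat\sigma,\hat\Gamma)$. Here $\hat a$ minimizes $(n-\tau)^{-1}\sum_{i>\tau}(\sum_jc_j\hat\varepsilon_{i-j})^2$ subject to $c_0=1$, and $\hat\sigma^2$ is the minimum. The matrix $\hat\Gamma$ is the Toeplitz matrix of the sample autocovariances $n^{-1}\sum_{i>h}\hat\varepsilon_i\hat\varepsilon_{i-h}$.

The next condition is the design assumption of [1]. The one after it is used only to identify limiting matrices.

**(B.2)** $n^{-1}\tilde X'V^{-1}\tilde X\to\Sigma_1$ in probability and $n^{-1}B'V^{-1}B\to\Sigma_2$, where the limits are nonrandom and nonsingular.

**(B.3)** $n^{-1}X'B\to0$ and $n^{-1}X'V^{-1}B\to0$ in probability.

The columns of $B$ and $V^{-1}B$ are nonrandom and have length $O(\sqrt n)$. By Chebyshev's inequality, (B.3) therefore holds if each column of $X$ has mean zero and a covariance matrix of norm $o(n)$. This covers centered covariates that are independent over time, or stationary with autocovariances tending to zero.

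Conditions (A.1)–(C.1) differ from those printed in [1] as follows.

- We require $\sum j|b_j|<\infty$ in place of $\sum j^2|b_j|<\infty$.
- Zeros of $b$ are excluded in [1] only for $|z|<1$. Its proof uses $\sum|a_j|<\infty$, however, which excludes them on the circle as well.
- The condition $\xi=O(n^\eta)$ with $\eta<-1/2$ appears in [1] only inside a proof. Ours is weaker.
- No exogeneity condition is stated in [1], but one is needed. With $x_i=\varepsilon_i$, least squares returns $\beta_0+1$. We also make explicit that the basis functions are bounded, as they are in all the examples of [1].

The semiparametric generalized least squares estimator $\hat\theta_{\rm SGLSE}$ is the minimizer of

$$\mathcal L(\theta)=\tfrac12(y-A\theta)'\hat V^{-1}(y-A\theta)+n\xi\,w'Kw. \tag{2.3}$$

Following the appendix of [1], we compare it with an infeasible estimator $\theta^\circ$. This minimizes (2.3) with the weight matrix $W(a^\circ,\sigma^\circ,\Gamma)$, where $a^\circ$ and $\sigma^\circ$ come from the same autoregression fitted to the true errors.

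Let $L$ be the $n\times n$ lag matrix, with $(Lu)_1=0$ and $(Lu)_i=u_{i-1}$ for $i>1$. Write $c(L)=\sum c_jL^j$, and put

$$U=a(L)A,\qquad H=U'U/(n\sigma^2).$$

**Theorem 2.1.** *Assume (A.1), (A.2), (B.1), (B.2) and (C.1). Then*

$$\sqrt n\,H^{1/2}(\hat\theta_{\rm SGLSE}-\theta_0)\to_DN(0,I),\qquad \sqrt n(\hat\theta_{\rm SGLSE}-\theta^\circ)=O_p(\tau^2/n).$$

*If (B.3) also holds, then $\sqrt n(\hat\theta_{\rm SGLSE}-\theta_0)\to_DN(0,\operatorname{diag}(\Sigma_1^{-1},\Sigma_2^{-1}))$.*

The remainder $O_p(\tau^2/n)$ is smaller than the $O_p((\tau/n)^{1/2})$ stated in [1].

### 2.2. Variable Selection and Penalized Least Squares

Let $p_j=p_{\lambda_1}$ for $j\le d$ and $p_j=p_{\lambda_2}$ for $j>d$, where $\lambda_1,\lambda_2>0$ depend on $n$. The penalized criterion is

$$\mathcal S(\theta)=\mathcal L(\theta)+n\sum_{j=1}^qp_j(|\theta_j|). \tag{2.4}$$

Let $\mathcal J=\{j:\theta_{0j}\ne0\}$ and let $\mathcal N$ be its complement. Define

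$$\psi=\big(p_j'(|\theta_{0j}|)\operatorname{sgn}\theta_{0j}\big)_{j\in\mathcal J},\qquad \alpha_n=n^{-1/2}+|\psi|.$$

Derivatives are assumed to exist wherever a condition refers to them.

**(D.1)** Each $p_j$ is continuous and nonnegative on $[0,\infty)$, with $p_j(0)=0$.

**(D.2)** There are $r_n\to0$ with $r_n/\alpha_n\to\infty$ such that

$$\omega_n=\sup\{|p_j''(t)|:j\in\mathcal J,\ |t-|\theta_{0j}||\le r_n\}\to0.$$

In [1], $p_j''$ is controlled only at the point $|\theta_{0j}|$. Example 3.3 shows that this is not enough.

### 2.3. Sampling Properties

**Theorem 2.2.** *Assume (A.1), (A.2), (B.1), (B.2), (C.1), (D.1) and (D.2). With probability tending to 1, $\mathcal S$ has a local minimizer $\hat\theta$, and $|\hat\theta-\theta_0|=O_p(\alpha_n)$.*

A separate rate for each of the two blocks is stated in [1]. We prove only the joint rate. The two versions coincide under the hypotheses of the main theorem, which follows.

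Let $H_{\mathcal J}$ be the principal submatrix of $H$ indexed by $\mathcal J$. Split $\hat\theta_{\mathcal J}$, $\theta_{0\mathcal J}$ and $\psi$ into $(\hat\beta_1,\hat w_1)$, $(\beta_{10},w_{10})$ and $(\psi_\beta,\psi_w)$. Let $\Sigma_{1(1)}$ and $\Sigma_{2(1)}$ be the corresponding principal submatrices of $\Sigma_1$ and $\Sigma_2$.

**Theorem 2.3.** *Assume the conditions of Theorem 2.2 and $|\psi|=O(n^{-1/2})$. For $i=1,2$, suppose that $\sqrt n\lambda_i\to\infty$ and*

$$\liminf_{n\to\infty}\ \liminf_{t\downarrow0}\ p'_{\lambda_i}(t)/\lambda_i>0. \tag{2.5}$$

*(1) (Sparsity.) There is a root-$n$ consistent local minimizer $\hat\theta$ of $\mathcal S$ with $P(\hat\theta_{\mathcal N}=0)\to1$. Every root-$n$ consistent local minimizer has this property if, in addition,*

$$\liminf_{n\to\infty}\ \inf_{0<t\le C/\sqrt n}\ p'_{\lambda_i}(t)/\lambda_i>0\qquad\text{for all }C>0,\ i=1,2. \tag{2.6}$$

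*(2) (Asymptotic normality.) Every root-$n$ consistent local minimizer with $P(\hat\theta_{\mathcal N}=0)\to1$ satisfies*

$$\sqrt n\,H_{\mathcal J}^{1/2}\big(\hat\theta_{\mathcal J}-\theta_{0\mathcal J}+H_{\mathcal J}^{-1}\psi\big)\to_DN(0,I). \tag{2.7}$$

*If (B.3) also holds, then, jointly and with independent limits,*

$$\begin{aligned}\sqrt n\big(\hat\beta_1-\beta_{10}+\Sigma_{1(1)}^{-1}\psi_\beta\big)&\to_DN(0,\Sigma_{1(1)}^{-1}),\\ \sqrt n\big(\hat w_1-w_{10}+\Sigma_{2(1)}^{-1}\psi_w\big)&\to_DN(0,\Sigma_{2(1)}^{-1}).\end{aligned} \tag{2.8}$$

Formula (2.54) of [1] contains $\xi K$ and matrices of second derivatives of the penalty, all of which tend to zero. Its two statistics therefore equal $\sqrt n(\hat\beta_1-\beta_{10}+\psi_\beta)$ and $\sqrt n(\hat w_1-w_{10}+\psi_w)$ up to $o_p(1)$. In the setting of (2.8), the printed formula is thus correct if and only if

$$\sqrt n(I-\Sigma_{1(1)}^{-1})\psi_\beta\to0\quad\text{and}\quad\sqrt n(I-\Sigma_{2(1)}^{-1})\psi_w\to0.$$

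Consider the hard thresholding penalty $\lambda^2-(\lambda-t)_+^2$, or the SCAD penalty of [2], with $\lambda_i\to0$ and $\sqrt n\lambda_i\to\infty$. Conditions (D.1), (D.2), (2.5) and (2.6) hold, and $\psi=0$ for large $n$. Under (B.3), we then obtain both conclusions of [1, Theorem 2.3] as printed.

## 3. Examples

Each example satisfies the printed hypotheses of [1, Theorem 2.3]. Throughout, the errors are i.i.d. $N(0,1)$, $\xi=0$, $m=1$, $w_0=1$, and $\lambda_1=\lambda_2=\lambda=n^{-1/4}$. In the first three examples, $\phi_1\equiv1$ and the $x_i$ are i.i.d. centered bivariate normal with unit variances and correlation $1/2$.

**Example 3.1 (the centering).** Let $\beta_0=(1,1)'$ and $p_\lambda(t)=\lambda^2\log(1+t/\lambda)$. All our assumptions hold, and $\sqrt n\psi_\beta\to(1,1)'$. Since $\Sigma_1^{-1}(1,1)'=\frac23(1,1)'$, (2.8) shows that the limit of the printed statistic has mean $\frac13(1,1)'$ rather than zero.

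**Example 3.2 (condition (2.6)).** Let $\beta_0=(1,0)'$ and $p_\lambda'(t)=\lambda(1-nt)_+$. Then (2.5) holds and the penalty is constant for $t\ge1/n$. By Theorem 2.1, all coordinates of $\hat\theta_{\rm SGLSE}$ exceed $1/n$ in absolute value with probability tending to 1. It is then a root-$n$ consistent local minimizer of $\mathcal S$ that is not sparse.

**Example 3.3 (condition (D.2)).** Let $\beta_0=(1,1)'$. Let $p_\lambda'$ equal $\lambda$ up to $1-2/n$, vanish from $1-1/n$ onward, and be linear in between. Then $p_\lambda'(1)=p_\lambda''(1)=0$. At a root-$n$ consistent local minimizer, the first-order equation (P.9) forces $p_\lambda'(|\hat\theta_1|)=O_p(n^{-1/2})=o_p(\lambda)$. Hence $P(\hat\theta_1>1-2/n)\to1$, which rules out the asserted normal limit.

**Example 3.4 (condition (B.3)).** Let $d=1$ and $\beta_0=1$, and use hard thresholding. Take step functions $\phi_1$ and $f$ with values $\pm1$ and $\int_0^1\phi_1f=1/2$. Put $x_i=\varrho f(i/n)$, where $\varrho$ is an independent fair random sign. Then $x_i$ has mean 0 and variance 1, $\Sigma_1=3/4$, and $\Sigma_2=1$. However, $H$ has limiting diagonal entries 1 and off-diagonal entries $\varrho/2$. By (P.10), $\sqrt n(\hat w-w_0)\to_DN(0,4/3)$, rather than $N(0,\Sigma_2^{-1})$.

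## 4. Concluding Remarks

The corrected oracle property follows from consistency of the fitted filter in a single norm and continuity of the score in that norm. Normality of the errors enters only through the variance of a quadratic form and the exact distribution of the leading term of the score. As in [1], the trend lies in the span of a fixed basis and the true parameter is fixed. We make no claim for a growing basis or for long-memory errors.

## Appendix

### Proofs

Conditions (A.1), (A.2), (B.1), (B.2) and (C.1) are in force. Finite sequences are extended by zeros. For a sequence $c$, put $\|c\|_*^2=\sum_{j\ge0}(1+j)^2c_j^2$. By the Cauchy–Schwarz inequality,

$$\|c(L)\|\le\sum|c_j|\le2\|c\|_*. \tag{P.1}$$

By (A.2), the derivative of $a(z)=1/b(z)$ is bounded in the unit disk, so Parseval's identity gives $\|a\|_*<\infty$. In particular, $\sum_ja_j\varepsilon_{i-j}=e_i$. The spectral density of the errors is bounded above and away from zero, so for some $\kappa$ and all $c\in\ell^2$,

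$$\kappa^{-1}|c|^2\le\operatorname{Var}\Big(\sum_jc_j\varepsilon_{i-j}\Big)\le\kappa|c|^2. \tag{P.2}$$

By (B.1), the rows of $A$ have bounded second moments, and so $\|A\|=O_p(\sqrt n)$.

**Lemma A.1.** *$\|(A'A)^{-1}\|=O_p(1/n)$ and $\tilde\theta-\theta_0=O_p(n^{-1/2})$.*

*Proof.* By (P.1) and (P.2), $\|V^{-1}\|$ is bounded. Hence (B.2) implies that the least singular values of $\tilde X$ and $B$ exceed a fixed positive multiple of $\sqrt n$, with probability tending to 1. Also $0\le S\le I$, and

$$(I-S)B=n\xi B(B'B+n\xi K)^{-1}K$$

has norm $O(\sqrt n\xi)=o(1)$. For $u=X\beta+Bw$ we therefore have

$$|\tilde X\beta|\le|u|+o(1)|w|,\qquad |Bw|\le|u|+\|X\||\beta|.$$

Together these give $\sqrt n(|\beta|+|w|)\le O_p(1)|u|$ uniformly in $(\beta,w)$, which is the first claim.

Let $P$ be the orthogonal projection onto the columns of $\tilde X$. Then $\hat\varepsilon=(I-P)(I-S)(Bw_0+\varepsilon)$, so

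$$|A(\tilde\theta-\theta_0)|=|\hat\varepsilon-\varepsilon|\le o(1)+|P\varepsilon|+|S\varepsilon|.$$

Since $E|P\varepsilon|^2\le\kappa d$ and $E|S\varepsilon|^2\le\kappa m$, the right side is $O_p(1)$. The second claim now follows from the first. ∎

**Lemma A.2.** *$\|\hat a-a\|_*\to0$ and $\hat\sigma\to\sigma$ in probability, and $\|\hat\Gamma^{-1}-\Gamma^{-1}\|=O_p(\tau/\sqrt n)$.*

*Proof.* Let $\hat G$ have entries $(n-\tau)^{-1}\sum_{i>\tau}\hat\varepsilon_{i-j}\hat\varepsilon_{i-k}$ for $0\le j,k\le\tau$. Define $G^\circ$ in the same way from $\varepsilon$, and put $G=EG^\circ$.

Each sum has the form $\hat\varepsilon'M\hat\varepsilon$, where $M$ is a 0–1 matrix with at most one 1 in each row and column. The variance formula for Gaussian quadratic forms gives $\operatorname{Var}(\varepsilon'M\varepsilon)\le2\kappa^2n$. With $v=\theta_0-\tilde\theta=O_p(n^{-1/2})$,

$$\hat\varepsilon'M\hat\varepsilon-\varepsilon'M\varepsilon=v'A'(M+M')\varepsilon+v'A'MAv.$$

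Uniformly in $M$, we have $E|A'(M+M')\varepsilon|^2=O(n)$ and $|v'A'MAv|\le|Av|^2=O_p(1)$. Summing the squares of the entries gives

$$\|\hat G-G^\circ\|=O_p(\tau/n),\qquad \eta:=\|\hat G-G\|=O_p(\tau/\sqrt n). \tag{P.3}$$

The same bounds apply to $\hat\Gamma$, where the divisor $n$ adds a bias of $O(\tau/n)$ per entry. Thus $\|\hat\Gamma-\Gamma\|=O_p(\tau/\sqrt n)$. Since $\Gamma\ge\kappa^{-1}I$, the last claim follows.

If $c_0=1$, then $\sum c_j\varepsilon_{i-j}$ is the sum of $e_i$ and the independent variable $\sum_{j\ge1}(c_j-a_j)\varepsilon_{i-j}$. By (P.2), $c'Gc-\sigma^2$ lies between $\kappa^{-1}|c-a|^2$ and $\kappa|c-a|^2$. Comparing the minimizer $\hat a$ with $a^\tau$ gives

$$\sigma^2+\kappa^{-1}|\hat a-a|^2-\eta|\hat a|^2\le\hat\sigma^2\le(a^\tau)'\hat Ga^\tau\le\sigma^2+\kappa|a^\tau-a|^2+\eta|a|^2. \tag{P.4}$$

Now $|a^\tau-a|^2\le\tau^{-2}\|a^\tau-a\|_*^2=o(\tau^{-2})$ and $\eta=o_p(\tau^{-2})$. Using $|\hat a|^2\le2|\hat a-a|^2+2|a|^2$ in (P.4), we get $|\hat a-a|=o_p(1/\tau)$ and then $\hat\sigma\to\sigma$. Finally,

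$$\|\hat a-a\|_*\le(1+\tau)|\hat a-a|+\|a^\tau-a\|_*=o_p(1).\qquad∎$$

The next lemma holds for all filters simultaneously, so the dependence of $\hat a$ on the errors causes no difficulty.

**Lemma A.3.** *Define the bilinear map*

$$F(c,f)=\big(n^{-1}A'c(L)'f(L)A,\ \ n^{-1/2}A'c(L)'f(L)\varepsilon\big).$$

*There is $\Lambda_n=O_p(1)$ such that $\|F(c,f)\|\le\Lambda_n\|c\|_*\|f\|_*$ for all $c$ and $f$.*

*Proof.* By (P.1), the first block has norm at most $4n^{-1}\|A\|^2\|c\|_*\|f\|_*$. The second block is $\sum_{j,k}c_jf_kZ_{jk}$, where $Z_{jk}=n^{-1/2}A'(L^j)'L^k\varepsilon$. By (B.1) and (P.2), $E|Z_{jk}|^2\le\kappa n^{-1}E\operatorname{tr}(A'A)$, which is bounded. The Cauchy–Schwarz inequality gives

$$\Big|\sum_{j,k}c_jf_kZ_{jk}\Big|^2\le\|c\|_*^2\|f\|_*^2\sum_{j,k}\frac{|Z_{jk}|^2}{(1+j)^2(1+k)^2},$$

and the last sum has bounded expectation. ∎

Put $\tilde K=\operatorname{diag}(0,K)$ and

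$$Q=n^{-1}A'\hat V^{-1}A+2\xi\tilde K,\qquad g=n^{-1}A'\hat V^{-1}\varepsilon-2\xi\tilde K\theta_0,\qquad \zeta=\frac{U'e}{\sigma^2\sqrt n},$$

where $e=(e_1,\dots,e_n)'$. Given $X$, the vector $\zeta$ is exactly $N(0,H)$.

**Lemma A.4.** *Both $H$ and $H^{-1}$ are $O_p(1)$, and*

$$Q=H+o_p(1),\qquad\sqrt n\,g=\zeta+o_p(1). \tag{P.5}$$

*Under (B.3), $H\to\operatorname{diag}(\Sigma_1,\Sigma_2)$ in probability.*

*Proof.* The matrices $a(L)$ and $a(L)^{-1}=b(L)$ have bounded norms, so the first claim follows from Lemma A.1.

By (2.2), $W(c,s,\Omega)=s^{-2}c(L)'c(L)+R$. The matrix $R$ vanishes outside its leading $\tau\times\tau$ block. That block is $\Omega^{-1}-s^{-2}C_\tau'C_\tau$, where $C_\tau$ is the leading block of $c(L)$. The first $\tau$ rows of $A$ and of $\varepsilon$ have norm $O_p(\sqrt\tau)$. Hence

$$\big(n^{-1}A'WA,\ n^{-1/2}A'W\varepsilon\big)=s^{-2}F(c,c)+F_R,\qquad\|F_R\|\le\|R\|\,O_p(\tau/\sqrt n), \tag{P.6}$$

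where $F_R$ is linear in $R$. By Lemmas A.2 and A.3, the left side equals $\sigma^{-2}F(a,a)+o_p(1)$, both for $W=\hat V^{-1}$ and for $W=V^{-1}$.

The first block of $\sigma^{-2}F(a,a)$ is $H$. For the second block, write $a(L)\varepsilon=e-\delta$, where $\delta_i=\sum_{j\ge i}a_j\varepsilon_{i-j}$. By (P.2), $E\delta_i^2\le\kappa\|a\|_*^2/i^2$. The rows of $U$ have bounded second moments, so $E|U'\delta|=O(\log n)$. The second block is therefore $\zeta+o_p(1)$. Since $\sqrt n\xi\to0$, this proves (P.5).

We have also shown that $H=n^{-1}A'V^{-1}A+o_p(1)$. Under (B.3), its off-diagonal blocks tend to zero, and

$$\|X-\tilde X\|\le\|B\|\,\|(B'B)^{-1}\|\,\|B'X\|=o_p(\sqrt n).$$

The diagonal blocks thus tend to the limits in (B.2). ∎

**Proof of Theorem 2.1.** We have $\hat\theta_{\rm SGLSE}-\theta_0=Q^{-1}g$, so Lemma A.4 gives both normal limits.

It remains to prove the bound involving $\theta^\circ$, which is not used in Theorems 2.2 and 2.3. The argument of Lemma A.2 also applies to $a^\circ$ and $\sigma^\circ$. By the normal equations, $\hat a-a^\circ$ is orthogonal to both $\hat G\hat a$ and $G^\circ a^\circ$. Hence

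$$(\kappa^{-1}-\eta)|\hat a-a^\circ|^2\le(\hat a-a^\circ)'\hat G(\hat a-a^\circ)=(\hat a-a^\circ)'(G^\circ-\hat G)a^\circ.$$

By (P.3), $|\hat a-a^\circ|=O_p(\tau/n)$, and so $\|\hat a-a^\circ\|_*=O_p(\tau^2/n)$. The two minima satisfy

$$|\hat\sigma^2-(\sigma^\circ)^2|\le\|\hat G-G^\circ\|\max(|\hat a|^2,|a^\circ|^2)=O_p(\tau/n).$$

With Lemma A.2, it follows that the two matrices $R$ differ by $O_p(\tau/\sqrt n)$. By (P.6) and Lemma A.3, passing to the infeasible weights changes $Q$ and $\sqrt n\,g$ by $O_p(\tau^2/n)$. The same is then true of $\sqrt n\,Q^{-1}g$. ∎

**Proof of Theorem 2.2.** Put $D(h)=n^{-1}\{\mathcal S(\theta_0+h)-\mathcal S(\theta_0)\}$, so that

$$D(h)=\tfrac12h'Qh-g'h+\sum_j\{p_j(|\theta_{0j}+h_j|)-p_j(|\theta_{0j}|)\}. \tag{P.7}$$

Let $\mathcal E$ be any linear subspace of $\mathbb R^q$, and let $\hat h$ minimize $D$ on the compact set $\{h\in\mathcal E:|h|\le r_n\}$. The penalty terms with $j\in\mathcal N$ are nonnegative, and Taylor's theorem applies to the others for large $n$. If $\mu$ is the least eigenvalue of $Q$, then

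$$0=D(0)\ge D(\hat h)\ge\tfrac12(\mu-\omega_n)|\hat h|^2-(|g|+|\psi|)|\hat h|. \tag{P.8}$$

By Lemma A.4, $1/\mu=O_p(1)$ and $g=O_p(n^{-1/2})$. Thus $\hat h=O_p(\alpha_n)=o_p(r_n)$. With probability tending to 1, $\hat h$ is an interior point and hence a local minimizer of $D$ on $\mathcal E$. Taking $\mathcal E=\mathbb R^q$ proves the theorem. ∎

**Proof of Theorem 2.3.** Here $\alpha_n=O(n^{-1/2})$. Put $\lambda=\min(\lambda_1,\lambda_2)$.

*Existence of a sparse minimizer.* Take $\mathcal E=\{h:h_{\mathcal N}=0\}$ in the preceding proof. By (2.5), there is $\nu>0$ such that, for each large $n$, $p_j(t)\ge\nu\lambda t$ for all sufficiently small $t\ge0$. Since $Q\hat h-g=O_p(n^{-1/2})$, we have $|Q\hat h-g|<\nu\lambda$ with probability tending to 1.

For $h$ near $\hat h$, let $\bar h$ be its projection on $\mathcal E$. As $Q\ge0$, (P.7) gives

$$D(h)-D(\bar h)\ge\sum_{j\in\mathcal N}\big(\nu\lambda-|Q\bar h-g|\big)|h_j|\ge0.$$

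Also $D(\bar h)\ge D(\hat h)$. Hence $\theta_0+\hat h$ is a sparse local minimizer on all of $\mathbb R^q$.

*Sparsity under (2.6).* Now let $\hat\theta=\theta_0+\hat h$ be any root-$n$ consistent local minimizer. With probability tending to 1, each nonzero coordinate satisfies

$$p_j'(|\hat\theta_j|)\operatorname{sgn}\hat\theta_j=(g-Q\hat h)_j. \tag{P.9}$$

Given $\epsilon>0$, choose $C$ so that $|\hat h|$ and $|g-Q\hat h|$ are both at most $C/\sqrt n$, with probability at least $1-\epsilon$ for large $n$. On this event, $\hat\theta_j\ne0$ for some $j\in\mathcal N$ would imply

$$\inf_{0<t\le C/\sqrt n}\sqrt n\,p_j'(t)\le C.$$

For large $n$, this contradicts (2.6) and $\sqrt n\lambda\to\infty$. Part (1) follows.

*Normality.* Suppose that $P(\hat\theta_{\mathcal N}=0)\to1$. For $j\in\mathcal J$, (D.2) shows that the left side of (P.9) is $\psi_j+o_p(n^{-1/2})$. By (P.5), these equations become

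$$\sqrt n\,(H_{\mathcal J}\hat h_{\mathcal J}+\psi)=\zeta_{\mathcal J}+o_p(1). \tag{P.10}$$

Multiply by $H_{\mathcal J}^{-1/2}=O_p(1)$. Given any $X$ for which $H$ is invertible, $H_{\mathcal J}^{-1/2}\zeta_{\mathcal J}$ is standard normal, so (2.7) holds. Under (B.3), $H_{\mathcal J}\to\operatorname{diag}(\Sigma_{1(1)},\Sigma_{2(1)})$ in probability. Since $\sqrt n\psi$ is bounded, Slutsky's theorem gives (2.8). ∎

## References

[1] R. Kato and T. Shiohama, "Model and variable selection procedures for semiparametric time series regression," *Journal of Probability and Statistics*, vol. 2009, Article ID 487194, 2009.

[2] J. Fan and R. Li, "Variable selection via nonconcave penalized likelihood and its oracle properties," *Journal of the American Statistical Association*, vol. 96, pp. 1348–1360, 2001.

[3] J. Fan and H. Peng, "Nonconcave penalized likelihood with a diverging number of parameters," *The Annals of Statistics*, vol. 32, pp. 928–961, 2004.

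[4] J. Lv and Y. Fan, "A unified approach to model selection and sparse recovery using regularized least squares," *The Annals of Statistics*, vol. 37, pp. 3498–3528, 2009.

[5] D. Li, G. Li, and J. You, "Significant variable selection and autoregressive order determination for time-series partially linear models," *Journal of Time Series Analysis*, vol. 35, pp. 478–490, 2014.

[6] T. Amemiya, "Generalized least squares with an estimated autocovariance matrix," *Econometrica*, vol. 41, pp. 723–732, 1973.

[7] H. D. Nguyen, "Asymptotic normality of the time-domain generalized least squares estimator for linear regression models," arXiv:1902.03347, 2019.

[8] K. N. Berk, "Consistent autoregressive spectral estimates," *The Annals of Statistics*, vol. 2, pp. 489–502, 1974.

[9] C.-K. Ing, H.-T. Chiou, and M. Guo, "Estimation of inverse autocovariance matrices for long memory processes," *Bernoulli*, vol. 22, pp. 1301–1330, 2016.

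[10] H. Z. An, Z. G. Chen, and E. J. Hannan, "Autocorrelation, autoregression and autoregressive approximation," *The Annals of Statistics*, vol. 10, pp. 926–936, 1982.

[11] Z. Xiao, O. B. Linton, R. J. Carroll, and E. Mammen, "More efficient local polynomial estimation in nonparametric regression with autocorrelated errors," *Journal of the American Statistical Association*, vol. 98, pp. 980–992, 2003.

[12] P. Bühlmann, "Moving-average representation of autoregressive approximations," *Stochastic Processes and Their Applications*, vol. 60, pp. 331–342, 1995.

[13] D. W. K. Andrews, "An empirical process central limit theorem for dependent non-identically distributed random variables," *Journal of Multivariate Analysis*, vol. 38, pp. 187–203, 1991.

[14] J.-M. Bardet, P. Doukhan, and J. R. León, "Uniform limit theorems for the integrated periodogram of weakly dependent time series and their applications to Whittle's estimate," *Journal of Time Series Analysis*, vol. 29, pp. 906–945, 2008.
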